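# Bisection-order evaluation complexity for sparse monotone equations with additive nonlinear couplings and convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study solvable convex constrained monotone systems in which every equation is a sum of functions of one variable. These functions are unknown and merely continuous. None of them has to be monotone, and the system need not split into monotone parts. Suppose that the system is monotone on a box of diameter $\Delta$ containing the $r$-neighborhood of the constraint set, with unknown modulus of continuity $\omega$. We give a deterministic derivative-free algorithm that returns a feasible point with residual at most $2\omega(2r)$. For bandwidth $w$ it uses $O((w+1)\log(\Delta/r))$ evaluations, whatever the dimension. For fixed $w$ this is the cost of scalar bisection, and the order is optimal among deterministic methods. If the sparsity pattern is unknown and each of the $n$ equations contains at most $s$ variables, $O(s\log(n+1)\log(\Delta/r))$ evaluations suffice. Only evaluations are counted: each iteration also solves an explicit piecewise linear monotone variational inequality.

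**Keywords:** constrained nonlinear equations; monotone maps; derivative-free methods; non-Lipschitz maps; evaluation complexity

## 1. Introduction

Large monotone systems arise from boundary value problems, nonlinear networks, time stepping and image restoration. We consider

$$F(a)=0,\qquad a\in\Gamma, \tag{1.1}$$

where $\Gamma\subset\mathbb R^n$ is closed and convex, and $F$ is continuous and satisfies

$$(F(a)-F(b))^{\mathrm T}(a-b)\ge 0 . \tag{1.2}$$

Only values of $F$ are available, and we measure cost by the number of evaluations.

Methods with global guarantees fall into two classes. The first takes inexpensive steps, as in the hyperplane projection method [1]. For example, Li et al. [2] proved convergence of a three-term conjugate gradient projection method from continuity and monotonicity alone. Hamiss et al. [3] and Sun et al. [4] analyzed spectral and anchored schemes without Lipschitz continuity. However, even for Lipschitz maps, a deterministic dimension-free bound for general $F$ cannot be smaller than order $1/\varepsilon$ [5]. The second class consists of cutting-plane methods [6]. Their bounds are logarithmic in the accuracy but grow at least linearly with $n$.

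For one equation, bisection has logarithmic cost and needs no Lipschitz constant. The experiments in [2] suggest asking which large systems can be solved as cheaply. Nine of the eleven test problems there, including the non-Lipschitz Problem 11, are banded and *additive*:

$$F_i(a)=\sum_{j=1}^n f_{ij}(a_j),\qquad i=1,\dots,n. \tag{1.3}$$

In those tests the terms with $i\ne j$ are linear. Here every $f_{ij}$ may be an unknown continuous function, and only the sum $F$ is assumed monotone.

Sums of univariate functions have long been treated by piecewise approximation. Kojima [7] exploited (1.3), under the name of separable mappings, in homotopy methods. Minty [8] studied networks with monotone characteristic curves, and Meyer [9] used adaptive piecewise linear models for separable convex programs. Hochbaum and Shanthikumar [10] obtained logarithmic dependence on the accuracy for such programs, with factors depending on the dimension and on subdeterminants. Chubanov [11] removed the restriction on subdeterminants. Dong et al. [12] minimized sums of convex functions of few variables with a nearly linear number of sequential calls to individual terms.

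The results in [8–12] require each piece to be convex or monotone. A monotone map of the form (1.3) need not be a gradient, and its nonlinear terms cannot always be placed in separate monotone pieces (Proposition 2). We know of no earlier bound for sparse systems (1.3) that is both logarithmic in the accuracy and sublinear in $n$.

Our main result, Theorem 2, gives such a bound. Assume that (1.1) is solvable, and that $F$ is additive, continuous and monotone on a box of diameter $\Delta$ containing the $r$-neighborhood of $\Gamma$. For fixed bandwidth, $O(\log(\Delta/r))$ evaluations in the box give a feasible point with residual at most $2\omega(2r)$. Up to a factor of two, this is the residual that the modulus $\omega$ guarantees within distance $2r$ of a solution.

Section 2 constructs the interpolation model. Section 3 gives the algorithm and its analysis. Section 4 discusses sharpness and scope, Section 5 gives applications, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm and $T_\Gamma$ is the projection onto $\Gamma$.

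## 2. The construction of the interpolation model

Let $X=I_1\times\dots\times I_n$ be a product of compact intervals of positive length. Our standing assumption is the following.

**(H1)** $F(a)=\sum_j v_j(a_j)$ with continuous curves $v_j:I_j\to\mathbb R^n$, and $F$ is monotone on $X$.

Fix $o\in X$ and normalize the additive constants by $v_j(o_j)=F(o)/n$. A *sweep* at $t\in X$ returns $v_1(t_1),\dots,v_n(t_n)$. For sparse maps, sweeps can be obtained from values of $F$. Part (i) below is the grouping idea of Curtis, Powell and Reid [13].

**Lemma 1.** *Once $F(o)$ is known, a sweep costs at most $\chi$ evaluations of $F$ in each of the following cases.*

(i) *The variables are partitioned into $\chi$ known classes, and no equation contains two variables of one class. If $F_i$ depends only on the $a_j$ with $|i-j|\le w$, one can take $\chi=2w+1$.*

(ii) *Each equation contains at most $s$ variables, whose indices are unknown, and $\chi=s\lceil\log_2(n+1)\rceil$.*

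*Proof.* At the point equal to $t$ on an index set $S$ and to $o$ elsewhere, $F$ has the value
$$F(o)+\sum_{j\in S}\big(v_j(t_j)-v_j(o_j)\big).$$
In case (i), where the pattern is known, let $S$ run through the classes. Each component of the sum then contains at most one term.

In case (ii), the parity-check matrix of a binary BCH code has $\chi$ rows, and any at most $2s$ of its columns are independent over $\mathbb F_2$ [14], hence over $\mathbb R$. Let $S$ run through the supports of the rows. For each $i$, the measurements determine the $s$-sparse vector $(f_{ij}(t_j)-f_{ij}(o_j))_j$. □

The curves $v_j$ have no monotonicity of their own. They acquire it once a direction is fixed. For $x\in\mathbb R^n$, put

$$m_j(x)=\inf_{t<t'\text{ in }I_j}\ x_j\,x^{\mathrm T}\frac{v_j(t')-v_j(t)}{t'-t}. \tag{2.1}$$

**Lemma 2.** *Every $m_j(x)$ is finite, and $\sum_j m_j(x)\ge0$.*

*Proof.* Choose an interval $[t_j,t_j']\subset I_j$ for each $j$. For small $\epsilon>0$, draw $a_j$ uniformly subject to $a_j,\,a_j+\epsilon x_j\in[t_j,t_j']$. By continuity,
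$$\epsilon^{-1}\,\mathbb E\big[v_j(a_j+\epsilon x_j)-v_j(a_j)\big]\longrightarrow x_j\frac{v_j(t_j')-v_j(t_j)}{t_j'-t_j}.$$
Averaging $(F(a+\epsilon x)-F(a))^{\mathrm T}x\ge0$ shows that the expressions in (2.1) have a nonnegative sum. The intervals were chosen independently, so the infima can be taken one at a time. □

A *mesh* on $I_j$ is a finite set of *nodes* containing both endpoints. Its *cells* are the open intervals between consecutive nodes. A curve is *compatible* with a mesh $Y$ if it is either $v_j$ or the piecewise linear interpolant of $v_j$ on a mesh containing $Y$. For compatible curves $u,\tilde u$ and points $b,z\in X$, define

$$D_j(u,b;\tilde u,z)=\big(\tilde u(z_j)-u(b_j)\big)^{\mathrm T}(z-b)-m_j(z-b).$$

If $H(a)=\sum_ju_j(a_j)$ and $\tilde H(a)=\sum_j\tilde u_j(a_j)$, Lemma 2 gives

$$\big(\tilde H(z)-H(b)\big)^{\mathrm T}(z-b)\ge\sum_jD_j(u_j,b;\tilde u_j,z). \tag{2.2}$$

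**Lemma 3.** *Write $D_j=D_j(u,b;\tilde u,z)$.*

(i) *If $u=\tilde u$, or if a node of $Y$ lies in the closed interval between $b_j$ and $z_j$, then $D_j\ge0$.*

(ii) *Let $\nu\in Y$ and $e\neq0$. If $b_j,\ \nu-e,\ \nu,\ \nu+e,\ z_j$ is a monotone sequence, then*
$$D_j\ge\big|\big(u(\nu-e)-2v_j(\nu)+\tilde u(\nu+e)\big)^{\mathrm T}(z-b)\big|.$$

(iii) *In all cases, $D_j\ge(\tilde u(b_j)-u(b_j))^{\mathrm T}(z-b)$.*

*Proof.* Put $x=z-b$. If $x_j=0$, then $m_j(x)=0$ and (i) is immediate. Otherwise (2.1) says that
$$\psi(t)=\frac{x_j\,x^{\mathrm T}u(t)-m_j(x)\,t}{|x_j|}$$
is nondecreasing when $u=v_j$. This property survives piecewise linear interpolation. It also survives switching from $u$ to $\tilde u$ at a node, where the two curves agree. In both cases of (i), $D_j$ is the total increase of the resulting $\psi$ over the interval between $b_j$ and $z_j$. This proves (i).

For (ii), switch at $\nu$. The increases of $\psi$ over the two intervals of length $|e|$ adjacent to $\nu$ are nonnegative, and their sum is at most $D_j$. The absolute value of their difference is the stated expression.

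Finally, (iii) is a rearrangement of $D_j(\tilde u,b;\tilde u,z)\ge0$. □

Set $\eta=2^{-20}$. A mesh is *graded at $(a,h)$* if every cell $J$ satisfies

$$|J|\le\eta\max\{h,|t-a|\}\qquad\text{for all }t\in J. \tag{2.3}$$

Amortized bounds for maintaining graded meshes are familiar from adaptive finite elements [15]. We need a bound for each step, because all coordinates share the same sweeps. We obtain it with counters, in the spirit of [16].

**Lemma 4.** *Let $I$ be a compact interval. Suppose that pairs $(a^k,h^k)\in I\times(0,|I|]$ are revealed one at a time and satisfy*
$$h^k\ge h^{k-1}/32,\qquad |a^k-a^{k-1}|\le32h^k .$$
*A growing mesh can be kept graded at $(a^k,h^k)$ by inserting at most $2^{24}(2+\log_2(|I|/h^0))$ nodes at time $0$ and at most $2^{28}$ nodes at each later time.*

*Proof.* Assume $I=[0,1]$. Define the integer $d_k\ge0$ by $2^{-d_k}\le h^k<2^{1-d_k}$, and put $e_k=d_k-6$. The hypotheses give
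$$e_k<d_{k-1},\qquad |a^k-a^{k-1}|<2^{-e_k}. \tag{2.4}$$

To *refresh level* $i\ge0$ at time $k$ is to insert all multiples of $\eta2^{-i}$ in $I$ within distance $6\cdot2^{-i}$ of $a^k$. This inserts fewer than $2^{24}$ nodes. Each level has a counter $N_i$, initially zero. At time $0$, refresh levels $0,\dots,d_0$. At time $k\ge1$, do the following.

1. Refresh the levels $i$ with $e_k<i\le d_k$, and set $N_i=0$ for all $i>e_k$.
2. Add $2^{i-e_k}$ to $N_i$ for $0\le i\le e_k$.
3. Among the levels with $N_i\ge1$, refresh the five of largest index, or all if there are fewer, and reset their counters to zero.

At most eleven levels are refreshed. By (2.4), each level $i\le d_k$ was last refreshed around a point within $N_i2^{-i}$ of $a^k$.

We show by induction on $k$ that all counters stay below $3$. Fix $i\le e_k$. Let $l_0\le k$ be the least index such that $N_i\ge1$ at the end of every time $l\in[l_0,k-1]$. At each such time, five counters of index greater than $i$ were reset from values at least $1$. After step 2 at time $l$, the counters of index greater than $i$ sum to at most $3(e_l-i)$. Each later time adds less than $2$ to this sum. Hence
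$$5(k-l)\le3(e_l-i)+2(k-l-1),$$
and so $e_l-i\ge k-l$. After step 2 at time $k$ we therefore have
$$N_i<1+\sum_{l<k}2^{l-k}+1\le3 .$$

Given $t\in I$, choose $i\le d_k$ with $2^{-i}\le\max\{h^k,|t-a^k|\}<2^{1-i}$. Then $t$ is within $5\cdot2^{-i}$ of the center of the last refresh of level $i$. The multiples of $\eta2^{-i}$ adjacent to $t$ are therefore nodes, which proves (2.3). □

## 3. Algorithmic framework and convergence analysis

We first treat the variational inequality on a compact convex set $\Omega\subset X$. Put
$$\operatorname{gap}(a)=\max_{b\in\Omega}F(b)^{\mathrm T}(a-b),\qquad V=\max_{x\in X,\ a,b\in\Omega}F(x)^{\mathrm T}(a-b).$$
The algorithm starts from a segment in $\Omega$ along which every coordinate varies. That is, we are given $a^0$, $g$ and $\varrho>0$ with

$$a^0\pm g\in\Omega,\qquad |g_j|\ge\varrho\,|I_j|\quad\text{for all }j. \tag{3.1}$$

> **Algorithm 1.** Graded interpolation
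>
> **Initialization:** Take $a^0$ and $g$ as in (3.1), and an integer $K\ge1$. Set $h_j^0=|g_j|$.
>
> **for** $k=1,\dots,K$ **do**
>
> 1. Use Lemma 4 to make the mesh on each $I_j$ graded at $(a_j^{k-1},h_j^{k-1})$. Evaluate the curves at the new nodes by sweeps.
> 2. Let $v_j^k$ be the piecewise linear interpolant of $v_j$, and let $F^k(a)=\sum_jv_j^k(a_j)$. Find $y^k\in\Omega$ with $F^k(y^k)^{\mathrm T}(b-y^k)\ge0$ for all $b\in\Omega$.
> 3. Set $a^k=\frac78y^k+\frac18a^{k-1}$ and $h_j^k=\frac1{32}\max\{h_j^{k-1},\,|y_j^k-a_j^{k-1}|\}$.
>
> **end for**

**Remark 1.** The point $y^k$ exists by Brouwer's theorem, applied to $y\mapsto T_\Omega[y-F^k(y)]$. Finding it uses no evaluation of $F$. The model $F^k$ is monotone by (2.2) and Lemma 3(i). Step 3 ensures the hypotheses of Lemma 4.

The analysis compares a test point $b$ and the model solution $y$ through a third point $z$, which is pulled slightly toward the previous iterate. By Lemma 3(i), coordinate $j$ causes no error unless $b_j$, $y_j$ and $z_j$ share a cell. The grading excludes this far from the previous iterate. To handle the remaining cells we average over the direction of the pull. This randomness appears only in the proof.

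The available directions form the sets
$$Z_0=[-1,1]\,g,\qquad Z_k=\tfrac1{32}\big(Z_{k-1}+[-1,1](y^k-a^{k-1})\big).$$
Thus $Z_k$ is a sum of $k+1$ segments $[-1,1]q$, and $h_j^k$ is the largest $|q_j|$ among these generators $q$. By step 3, every $a\in a^k+Z_k$ with $k\ge1$ has the form

$$a=(1-\tau)y^k+\tau(a^{k-1}+p),\qquad \tau\in\big[\tfrac3{32},\tfrac5{32}\big],\quad p\in\tfrac13Z_{k-1}. \tag{3.2}$$

In particular, $a^k+Z_k\subset\Omega$ by induction.

Fix $k\ge1$, $b\in\Omega$, $p\in\frac13Z_{k-1}$ and $\theta\in[\frac1{24},\frac1{12}]$. Write $y=y^k$, $\bar a=a^{k-1}$ and $h_j=h_j^{k-1}$, and let $q^1,\dots,q^k$ be the generators of $Z_{k-1}$. Take independent uniform variables $\zeta_1,\dots,\zeta_k\in[-1,1]$ and $\rho\in[\frac12,\frac32]$, and put
$$\xi=p+\tfrac13\sum_{l}\zeta_lq^l,\qquad c=\bar a+\rho\,\xi .$$
Then $c\in\bar a+Z_{k-1}$ and $\mathbb Ec=\bar a+p$. Define

$$\lambda^-=\tfrac13(1-\theta),\qquad\lambda^+=\tfrac23(1-\theta),\qquad z^\pm=\lambda^\pm b+\lambda^\mp y+\theta c\ \in\Omega. \tag{3.3}$$

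Both weights lie in $[\frac14,1]$.

**Lemma 5.** *Let $u$ be compatible with the mesh on $I_j$ at iteration $k$, let $u'=v_j^k$, and put*
$$R_j^\pm=\max_{\tilde u\in\{u,u'\}}\Big[\lambda^\pm D_j(u,b;\tilde u,z^\pm)+\lambda^\mp D_j(u',y;\tilde u,z^\pm)\Big].$$
*Then $\mathbb E(R_j^++R_j^-)\ge0$.*

*Proof.* The variables $R_j^\pm$ are measurable because $m_j$ is upper semicontinuous. They are bounded below by Lemma 3(iii).

If a node lies in the closed interval between $z_j^\pm$ and $b_j$, choose $\tilde u=u'$. If one lies between $z_j^\pm$ and $y_j$, choose $\tilde u=u$. In either case Lemma 3(i) gives $R_j^\pm\ge0$. We may therefore assume that $b_j$ and $y_j$ lie in one cell $J$. Its length satisfies
$$\ell\le\eta\max\{h_j,|y_j-\bar a_j|\}.$$

Put $\delta=\theta(c_j-y_j)$. By (3.3), $|z_j^\pm-y_j-\delta|<\ell$. Call an outcome *near* if $|\delta|<3\ell$. For any other outcome, both $z_j^+$ and $z_j^-$ lie farther than $\ell$ from $J$, on the side given by the sign of $\delta$. Then $R_j^\pm\ge0$.

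*Step 1: reduction to one random variable.* If $h_j\ge|y_j-\bar a_j|$, choose $l$ with $|q_j^l|=h_j$ and condition on all variables except $\zeta_l$. Then $\delta$ ranges over an interval of length
$$\tfrac23\theta\rho h_j\ge\frac{\ell}{72\eta}.$$

Otherwise $\ell\le\eta|y_j-\bar a_j|$, and we condition on all variables except $\rho$. Then $\delta$ ranges over an interval of length $\theta|\xi_j|$. If some value of $\rho$ is near, this length is at least
$$\tfrac23\big(\theta|y_j-\bar a_j|-3\ell\big)\ge\frac{\ell}{72\eta}.$$

In both cases there is nothing to prove if no value is near. Otherwise, rescale the free variable to $[0,1]$. The points $z^\pm$ are affine functions of it, and the near values form an interval of length at most $432\eta$. Hence there is an interval $U\subset[0,1]$ of length at least $\frac13$ on which no value is near and $\delta$ has constant sign.

*Step 2: the gain on $U$.* Let $\nu$ be the endpoint of $J$ on the side where $z_j^\pm$ lie for values in $U$. Let $t$ be whichever of $b_j,y_j$ is closer to $\nu$, and put $e=\nu-t$. Define the fixed vectors
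$$A=u(t)-2v_j(\nu)+u'(\nu+e),\qquad A'=u'(t)-2v_j(\nu)+u'(\nu+e),$$
and the following function on $[0,1]$:
$$S=\sum_\pm\Big(|A^{\mathrm T}(z^\pm-b)|+|A'^{\mathrm T}(z^\pm-y)|\Big).$$
Choose $\tilde u=u'$ and apply Lemma 3(ii) to both terms of $R_j^\pm$. This gives

$$R_j^++R_j^-\ge\tfrac14S\qquad\text{on }U. \tag{3.4}$$

*Step 3: the loss on near values.* Since $z^--z^+=\lambda^-(y-b)$, both $|A^{\mathrm T}(y-b)|$ and $|A'^{\mathrm T}(y-b)|$ are at most $4S$. Also $A-A'=u(t)-u'(t)$.

If $t=y_j$, choose $\tilde u=u$. The first term of $R_j^\pm$ is nonnegative, and Lemma 3(iii) gives
$$D_j(u',y;u,z^\pm)\ge A^{\mathrm T}(z^\pm-b)-A'^{\mathrm T}(z^\pm-y)-A^{\mathrm T}(y-b).$$
If $t=b_j$, choose $\tilde u=u'$. The second term is nonnegative, and
$$D_j(u,b;u',z^\pm)\ge A'^{\mathrm T}(z^\pm-y)-A^{\mathrm T}(z^\pm-b)+A'^{\mathrm T}(y-b).$$
In both cases,

$$R_j^++R_j^-\ge-9S\qquad\text{on }[0,1]. \tag{3.5}$$

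*Step 4: comparison.* Let $\phi$ be affine on $[0,1]$, and let $x_0$ be the midpoint of $U$. Then
$$\int_U|\phi|\ge|U|\,|\phi(x_0)|,\qquad\int_U|\phi|\ge\tfrac14|U|^2|\phi'| .$$
Hence $\max|\phi|\le39\int_U|\phi|$. Applying this to the four terms of $S$ gives $\max S\le39\int_US$. By (3.4) and (3.5),
$$\int_0^1(R_j^++R_j^-)\ge\big(\tfrac14-9\cdot39\cdot432\,\eta\big)\int_US\ge0 .$$
Averaging over the conditioned variables completes the proof. □

**Theorem 1.** *Under (H1) and (3.1), Algorithm 1 uses at most $2^{28}\big(K+\log_2(1/\varrho)\big)$ sweeps and returns $a^K\in\Omega$ with*
$$\operatorname{gap}(a^K)\le2^{-K}V .$$

*Proof.* One sweep supplies one new node in every coordinate, so the count follows from Lemma 4.

For $0\le k\le K$, let $\mathcal H_k$ be the set of maps $H(a)=\sum_ju_j(a_j)$ with
$$u_j\in\{v_j^{k+1},\dots,v_j^K,v_j\},$$
the choice being made separately for each $j$. Note that $\mathcal H_K=\{F\}$. It is therefore enough to prove that

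$$H(b)^{\mathrm T}(a-b)\le2^{-k}V\qquad\text{for all }H\in\mathcal H_k,\ b\in\Omega,\ a\in a^k+Z_k. \tag{3.6}$$

For $k=0$ this holds because $H(b)\in\sum_j\operatorname{conv}v_j(I_j)=\operatorname{conv}F(X)$.

Let $k\ge1$, assume (3.6) for $k-1$, and fix $H$, $b$ and $a$. Write $a$ as in (3.2), and use the construction (3.3) with this $p$ and with
$$\theta=\frac{4\tau}{9-5\tau}\in\big[\tfrac1{24},\tfrac1{12}\big].$$

Fix an outcome and a sign. In each coordinate choose a curve $\tilde u_j\in\{u_j,v_j^k\}$ attaining $R_j^\pm$. The resulting map $\tilde H$ belongs to $\mathcal H_{k-1}$. By (2.2) and $F^k(y)^{\mathrm T}(z^\pm-y)\ge0$,
$$H(b)^{\mathrm T}(z^\pm-b)+\sum_jD_j(u_j,b;\tilde u_j,z^\pm)\le\tilde H(z^\pm)^{\mathrm T}(z^\pm-b),$$
$$\sum_jD_j(v_j^k,y;\tilde u_j,z^\pm)\le\tilde H(z^\pm)^{\mathrm T}(z^\pm-y).$$

Multiply these by $\lambda^\pm$ and $\lambda^\mp$ and add. Since
$$\lambda^\pm(z^\pm-b)+\lambda^\mp(z^\pm-y)=\theta(c-z^\pm),$$
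the induction hypothesis, applied to $\tilde H$, the test point $z^\pm$ and the point $c$, gives
$$\lambda^\pm H(b)^{\mathrm T}(z^\pm-b)+\sum_jR_j^\pm\le\theta\,2^{1-k}V .$$

Now average over both signs and all outcomes. The terms $R_j^\pm$ can be dropped by Lemma 5. By the choice of $\theta$,
$$\tfrac12\sum_\pm\lambda^\pm\,\mathbb E(z^\pm-b)=\tfrac29(1-\theta)^2(y-b)+\tfrac12\theta(1-\theta)(\bar a+p-b)=\frac{\theta(1-\theta)}{2\tau}(a-b).$$
Consequently
$$H(b)^{\mathrm T}(a-b)\le\frac{2\tau}{1-\theta}\,2^{1-k}V\le2^{-k}V,$$
which is (3.6). □

We return to (1.1) under one further assumption.

**(H2)** The closed convex set $\Gamma$ contains a zero $a_*$ of $F$, and its $r$-neighborhood lies in $X$, where $r>0$.

An unbounded constraint set can first be intersected with a ball known to contain a solution. Let $\Delta$ be the diameter of $X$, and let
$$\omega(t)=\max\{\|F(a)-F(b)\|:\ a,b\in X,\ \|a-b\|\le t\}.$$

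**Theorem 2.** *Assume (H1) and (H2). A deterministic algorithm that does not know $\omega$ finds $\hat a\in\Gamma$ with*
$$\|F(\hat a)\|\le2\,\omega(2r)$$
*in at most $C\log_2(\Delta/r)$ sweeps, where $C$ is an absolute constant. In the cases of Lemma 1, it needs at most $1+C\chi\log_2(\Delta/r)$ evaluations of $F$, all at points of $X$.*

*Proof.* Let $\Omega$ be the closed $r$-neighborhood of $\Gamma$, so that $\Delta\ge2r$. Take $a^0\in\Gamma$ and $g=(r/\Delta)(|I_1|,\dots,|I_n|)$. Then $\|g\|=r$, and (3.1) holds with $\varrho=r/\Delta$. Run Algorithm 1 with $K=\lceil3\log_2(\Delta/r)\rceil$, and put $\hat a=T_\Gamma[a^K]$. The counts follow from Theorem 1 and Lemma 1.

Since $F$ has a zero in $X$ and $\omega$ is subadditive,
$$V\le\Delta\,\omega(\Delta)\le\frac{\Delta^2}{r}\,\omega(2r).$$
Theorem 1 therefore gives $\operatorname{gap}(a^K)\le r^2\omega(2r)/\Delta$.

Suppose $F(\hat a)\ne0$, and let $d=F(\hat a)/\|F(\hat a)\|$. Define
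$$x=a_*-rd,\qquad b=a^K+\frac r\Delta(x-a^K).$$
Both points lie in $\Omega$, and $\|b-\hat a\|\le2r$. Moreover $b-x=(\Delta/r-1)(a^K-b)$, so the gap bound gives $F(b)^{\mathrm T}(b-x)\le r\,\omega(2r)$. Monotonicity gives $F(b)^{\mathrm T}(b-a_*)\ge0$. Subtracting, we get $F(b)^{\mathrm T}d\le\omega(2r)$. Finally,
$$\|F(\hat a)\|=F(\hat a)^{\mathrm T}d\le F(b)^{\mathrm T}d+\omega(2r)\le2\,\omega(2r).\qquad\square$$

For example, if $\omega(t)\le Lt^{\beta}$ with $0<\beta\le1$, the residual decays geometrically in the number of sweeps, at a rate that depends only on $\beta$. No strong monotonicity, error bound or uniqueness of the solution is needed.

## 4. Sharpness and scope

The classical adversary for bisection shows that the order in Theorem 2 cannot be improved for fixed bandwidth, even when $n=1$.

**Proposition 1.** *Let $n=1$, $\Gamma=[0,1]$, $X=[-1,2]$ and $r\le1$. A deterministic method that guarantees $|F(\hat a)|\le2\omega(2r)$ under (H1) and (H2) needs at least $\log_2(1/r)-4$ evaluations in the worst case.*

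*Proof.* Maintain an interval, initially $[0,1]$. Answer $-1$ to a query at or to the left of its midpoint, and $+1$ otherwise. If the query is interior to the interval, make it the left or right endpoint accordingly. After $N$ queries the length is at least $2^{-N}$.

Choose a half of the final interval whose interior does not contain $\hat a$. Let $F$ rise linearly from $-1$ to $1$ on that half and be constant on either side. This $F$ agrees with all answers, $|F(\hat a)|=1$, and $\omega(2r)\le2^{N+3}r$. Hence $1\le2^{N+4}r$. □

One might try to reduce (1.3) to monotone pieces, as used in [8–12], by giving each nonlinear term a share of the linear part. This can fail in five variables. The obstruction is the gap in the matrix cube relaxation of Ben-Tal and Nemirovski [17].

Write $a=(x,z)\in\mathbb R^3\times\mathbb R^2$, and let $\bar x$ be the mean of $x_1,x_2,x_3$. Let $d_1,d_2,d_3\in\mathbb R^2$ be unit vectors with sum zero. Let $M$ be the symmetric matrix with
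$$a^{\mathrm T}Ma=1.05\,(\bar x^2+\|z\|^2)+15\sum_j(x_j-\bar x)^2 .$$

**Proposition 2.** *The additive map $F(a)=Ma+\sum_j(0,d_j\sin x_j)$ is monotone. There are no matrices with $M_1+M_2+M_3=M$ for which all three maps $M_ja+(0,d_j\sin x_j)$ are monotone.*

*Proof.* Put $\sigma^2=\sum_j(x_j-\bar x)^2$. The numbers $d_j^{\mathrm T}z$ sum to zero, so $\sum_j|d_j^{\mathrm T}z|\le2\|z\|$. Hence
$$\sum_j|x_j|\,|d_j^{\mathrm T}z|\le2|\bar x|\,\|z\|+\sqrt3\,\sigma\|z\|\le a^{\mathrm T}Ma .$$
Since the sine is $1$-Lipschitz, $F$ is monotone.

Suppose the matrices $M_j$ exist. The derivative of the sine takes both values $\pm1$, so $Q_j(x,z):=a^{\mathrm T}M_ja\ge|x_j|\,|d_j^{\mathrm T}z|$. Take $x=\sqrt2\,(1,1,1)$ and average over $z=\pm d_j$. This gives
$$Q_j(x,0)+Q_j(0,d_j)\ge\sqrt2 .$$
Now $\sum_jQ_j(x,0)=2.1$. Each form $Q_j(0,\cdot)$ is positive semidefinite, so $\sum_jQ_j(0,d_j)$ is at most the trace of their sum, which is $2.1$. Thus $4.2\ge3\sqrt2$, a contradiction. □

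**Remark 2.** Additivity in any known basis is enough for the bounds on sweeps. If $F(a)=\sum_jv_j((Ba)_j)$ is monotone and $B$ is invertible, then $y\mapsto B^{-\mathrm T}F(B^{-1}y)$ is additive and monotone. Problem 8 of [2] has this algebraic form whenever its tridiagonal summation matrix is invertible. Monotonicity must be checked separately for each test problem.

## 5. Image denoising and recurrence applications

**Image denoising.** The second phase of the noise removal scheme in [2] minimizes an energy over the set $\mathcal N$ of corrupted pixels. With gray levels scaled to $[0,1]$, it has the form
$$f(u)=\sum_{e=1}^m\varphi_e((Bu)_e),\qquad u\in[0,1]^{\mathcal N},\qquad m\le4|\mathcal N|.$$
Each $(Bu)_e$ is a pixel value or a difference of adjacent pixel values. The $\varphi_e$ are convex and continuously differentiable. For the Huber potential, $|\varphi_e'|\le2$ whatever its parameter.

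**Corollary 1.** *Let the $\varphi_e$ be convex and continuously differentiable with $|\varphi_e'|\le2$. After $O(K)$ evaluations of each $\varphi_e'$, Algorithm 1 yields an image $u$ with*
$$f(u)-\min f\le16(K+1)2^{-K}|\mathcal N|.$$

*Proof.* Apply Theorem 1 to $F(y)=(\varphi_e'(y_e))_e$, with $X=[-1,1]^m$ and $\Omega=B[0,1]^{\mathcal N}$. Let $a^0$ be the image under $B$ of the constant $\frac12$, and let $g$ be the image of a checkerboard with values $\pm\frac12$. Then (3.1) holds with $\varrho=\frac14$, and $V\le4m$.

Write $a^K=Bu$, let $u_*$ be a minimizer, and put $y_t=Bu+t(Bu_*-Bu)$. Then
$$f(u)-f(u_*)=\int_0^1F(y_t)^{\mathrm T}(Bu-Bu_*)\,dt\le\int_0^1\min\{V,\,2^{-K}V/t\}\,dt\le(K+1)2^{-K}V.\qquad\square$$

The bound per corrupted pixel does not depend on the image size, the noise pattern or the Huber parameter.

**Recurrences.** Corollary 1 uses only diagonal maps. The next application has nonlinear couplings. Consider $x_t=\Psi_t(x_{t-1})$ for $t=1,\dots,T$, with $x_0$ given. Suppose that each $\Psi_t:\mathbb R^p\to\mathbb R^p$ is additive and nonexpansive. Direct simulation takes $T$ consecutive rounds, where a round evaluates each univariate term at most once.

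**Corollary 2.** *If all states lie in $[-R,R]^p$ and $0<\varepsilon\le R$, then $O(\log(2pTR/\varepsilon))$ rounds determine every state to within $\varepsilon$.*

*Proof.* The map $F(x_1,\dots,x_T)=(x_t-\Psi_t(x_{t-1}))_t$ is the identity minus a nonexpansive map. It is therefore monotone and $2$-Lipschitz. It is also additive, and one round provides a sweep.

Apply Theorem 2 with $\Gamma=[-R,R]^{pT}$, $X=[-2R,2R]^{pT}$ and $r=\varepsilon/(8\sqrt T)$. The residual is at most $8r$. By nonexpansiveness, the error in each state is at most the sum of the $T$ block residuals, which is at most $8r\sqrt T=\varepsilon$. □

## 6. Conclusions

For additive systems of fixed bandwidth, continuity and monotonicity suffice to match the evaluation complexity of scalar bisection, up to a constant independent of the dimension. This holds under convex constraints and when every coupling is an unknown nonlinear function.

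The result concerns evaluations only. The absolute constant is very large, the model problems are assumed to be solved exactly, and we make no claim about running time. Banded systems whose equations are not additive are not covered.
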